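\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[sort]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Exact Planning with Participation Constraints for One Agent:\\ $\EXP$-Complete under Unequal Discounting,\\ Undecidable under Unequal Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em planning with participation constraints}, a principal controls a Markov decision process and must keep a single agent's expected onward utility nonnegative after every history. \citet{zcc22b} solved the finite-horizon problem exactly in polynomial time. For the infinite horizon, where each party has its own discount factor, they gave an approximation scheme. We show that an efficient exact algorithm does not exist there. For every fixed pair of distinct rational discount factors, deciding whether a given first action is optimal is $\EXP$-complete. The optimal value is rational, and exponential memory is both sufficient and, in the worst case, necessary for an optimal policy. If the parties may disagree about transition probabilities, exact infinite-horizon planning is undecidable, even with fewer than $50$ states, a common discount factor, and arbitrarily close beliefs. On the positive side, under common beliefs we compute a feasible $\eps$-optimal policy in time polynomial in the input size, $\log(1/\eps)$, and the agent's effective horizon, however patient the principal is.
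\end{abstract}

\section{Introduction}

{\em What if a firm and its customer disagree about what tomorrow is worth?}
A phone carrier borrows more cheaply than its subscribers do. Both sides can therefore gain from a deal in which the subscriber gets a handset today and pays higher fees later. Disagreement about the odds creates similar gains: a subscriber who expects to break the handset will overvalue a warranty. What limits such deals is that the subscriber can walk away once the attractive part is over.

\citet{zcc22a} model this tension as {\em planning with participation constraints}. A principal commits to a policy in a Markov decision process (MDP), and she must ensure that the agent never expects a negative utility from staying. Optimal policies are randomized and depend on the history. Still, \citet{zcc22b} compute one exactly, in polynomial time, when the horizon is finite. They also formulate an infinite-horizon problem, with constant discount factors $\delta_P$ for the principal and $\delta_A$ for the agent, and solve it to accuracy $\eps$ in time polynomial in the input size and $\log(1/\eps)$.

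For linear programs and ordinary MDPs, such a guarantee is one rounding step away from an exact algorithm. This leads to our question:
\begin{quote}
\em When the principal and the agent weigh the future differently, can an exactly optimal policy be computed, and at what cost?
\end{quote}

\subsection{Equivalent Variants}
\label{sec:variants}

Contracts often have periods during which the agent cannot leave. Call a state {\em locked} if no participation constraint is imposed there. Locked states add no generality. Given numbers $\theta_s$, add to the agent's reward for each action in $s$ the amount $\theta_s-\delta_A\bE[\theta_{s'}]$, where $s'$ is the next state according to his beliefs. The sum telescopes, so his onward utility in $s$ rises by exactly $\theta_s$ under every policy. Taking $\theta_s$ large in locked states and $0$ elsewhere makes the unwanted constraints vacuous. Each party's rewards can then be scaled back into $[-1,1]$. We use locked states in our constructions, and the results hold for the original model.

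\subsection{Our Results}

Our main result determines the complexity of the infinite-horizon problem of \citet{zcc22b} whenever the two discount factors differ. {\em For every fixed rational pair $\delta_P\ne\delta_A$, deciding whether an action is optimal is $\EXP$-complete} (Theorem~\ref{thm:main}). By the time hierarchy theorem, there is no polynomial-time exact algorithm, and this conclusion rests on no unproved assumption. It applies to one agent with no private information, in a fully observed MDP, with discount factors as close as $0.9$ and $0.9001$.

The upper bound gives, to our knowledge, the first exact algorithm for this problem. The value is rational, and some optimal policy has finite memory. Both the length of the value and the number of memory states are at most exponential, and both can be exponential.

We then let the agent have his own beliefs about the transitions. {\em Exact planning becomes undecidable} (Theorem~\ref{thm:beliefs}). When the discount factors agree, an arbitrarily small relative disagreement about the probabilities suffices.

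Finally, \citet{zcc22b} point out that their approximation optimizes only an initial segment of time, which is at odds with a concern for the long run. Under common beliefs, we give an approximation whose running time is governed by the {\em agent's} horizon, so the principal's discount factor may be exponentially close to $1$ (Theorem~\ref{thm:patient}).

\subsection{Related Work}

The closest work is that of \citet{zcc22a,zcc22b}, whose finite-horizon algorithm is a subroutine in ours. \citet{zcc23} extend it to Stackelberg correlated equilibria of finite-horizon turn-taking games. \citet{gmmr23} approximate richer principal-agent problems. \citet{gm26} give a bicriteria approximation for constraints imposed after every history, with a single discount factor. These papers do not solve the infinite-horizon problem exactly.

Summarizing the history by a weight on the agent's utility is standard in contract theory \citep{tw88,mm19}. It is also well known that this weight drifts under unequal discounting \citep{lp99,oz15}. Lemma~\ref{lem:rec} is a version of that recursion. Our contribution is to determine its computational power.

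MDPs with several discount factors, but without participation constraints, are studied by \citet{fs94}, \citet{cfw13} and \citet{bahmani26}. The first of these papers shows that optimal policies can be taken to be eventually stationary, and our upper bound uses a related idea. \citet{balaji19} prove that ordinary MDPs are $\EXP$-complete when a finite horizon is written in binary, and we reduce from their problem. Our model has no deadline and its discount factors are constants, so the main task is to build an exponentially distant deadline out of participation constraints.

Undecidability is known for partially observable MDPs \citep{mhc03}. Our model with unequal beliefs is closer to the two-environment MDPs of \citet{rs14}, in which the state is observed. In our proof, storing a computation in the digits of a number follows a familiar idea \citep{ss95}, and forming a square from maxima of linear functions was suggested by the construction of \citet{yarotsky17}.

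\section{Preliminaries}

\subsection{Problem Setup}

\paragraph{The environment.}
There are $n$ states, one of them initial, and at most $m$ actions in each state. Action $a$ in state $s$ gives rewards $r_P(s,a),r_A(s,a)\in[-1,1]$. The principal believes that the next state is $s'$ with probability $P(s,a,s')$, and the agent believes this with probability $Q(s,a,s')$. The two kernels have the same support. The discount factors are $\delta_P,\delta_A\in(0,1)$. The case $P=Q$ of {\em common beliefs} is the model of \citet{zcc22b}. We write
\[
\rho=\delta_A/\delta_P,\qquad C=1/(1-\max\{\delta_P,\delta_A\}),\qquad P_{sa}z=\textstyle\sum_{s'}P(s,a,s')z_{s'}.
\]

\paragraph{Policies and constraints.}
A policy $\pi$ maps a history $h$ and a current state $s$ to a distribution over actions. The onward utility $u_P^\pi(h,s)$ is the expected discounted sum of the principal's rewards from $(h,s)$ on, computed with $P$ and $\delta_P$. The agent's onward utility $u_A^\pi(h,s)$ is computed with $Q$ and $\delta_A$. Both lie in $[-C,C]$. A policy is {\em feasible} if $u_A^\pi(h,s)\ge0$ for all $h$ and all unlocked $s$. Outside our lower-bound constructions, all states are unlocked. As in earlier work, we assume that a feasible policy exists. Let $y_s$ be the largest utility of the principal under a feasible policy started in $s$.

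A policy has {\em $M$ memory states} if it is implemented by a randomized controller with $M$ internal states. After histories of probability zero we can always maximize the agent's utility, so we ignore such histories.

\paragraph{The computational problem.}
All numbers are rational, and $|I|$ is the bit length of the instance. In \textsc{Optimal Action} we are given an instance and an action $a$, and we ask whether some optimal policy starts by playing $a$ with probability $1$.

We use the following theorem of \citet{zcc22b}: {\em for an acyclic instance with common beliefs and no discounting, the optimal value and an efficiently executable optimal policy can be computed in polynomial time.} They state it for numbers with finite binary expansions, but their analysis needs only a common denominator of polynomial length. It covers discounted instances of horizon $k$ in time $\poly(|I|,k)$, by copying the states for each time step and folding the discounts into the rewards. As they observe, truncation then approximates $y_s$ within $\eps$ in time $\poly(|I|,1/(1-\delta_P),\log(1/\eps))$.

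\subsection{A Natural Approach and Why It Fails}

One could try to approximate the value to polynomially many bits and then round. The next example shows the obstacle.

\begin{example}
\label{ex:square}
Let $\delta_P=1/2$ and $\delta_A=1/4$. At time $0$ the principal may transfer utility to the agent one for one, and afterwards he is locked in. At a time $t$ of her choice, she may take a single action that gains her $\tau=2^{-N}$ and costs him $1$. She must compensate him in advance, so her utility is $2^{-t}\tau-4^{-t}$. She should wait exactly $N+1$ steps, and her value is $\tau^2/4$.
\end{example}

This subproblem squares its input. Its participation constraint also holds the agent at utility $0$, so from the outside it looks like a reward of $\tau^2/4$ to the principal alone. It can therefore play the role of $\tau$ in another copy. Nesting copies in this way produces exponentially long numbers and waiting times. Lemma~\ref{lem:timer} makes this precise for all $\delta_P\neq\delta_A$.

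\subsection{Pareto Frontiers along a Direction}

We describe the Pareto frontier in each state by its support function. For a {\em price} $\lambda\ge0$, let $H_s(\lambda)$ be the maximum of $u_P+\lambda u_A$ over feasible policies started in $s$. Thus $y_s=H_s(0)$. Define $G_s(\lambda)$ in the same way, but without the constraint at time $0$.

\begin{lemma}
\label{lem:rec}
We have $G_s=\max_aG_{s,a}$, where, summing over the support of $P(s,a,\cdot)$,
\[
G_{s,a}(\lambda)=r_P(s,a)+\lambda r_A(s,a)+\delta_P\sum_{s'}P(s,a,s')\,H_{s'}\!\left(\lambda\cdot\frac{\delta_AQ(s,a,s')}{\delta_PP(s,a,s')}\right).
\]
If $s$ is locked, then $H_s=G_s$. Otherwise $H_s(\lambda)=\inf_{\mu\ge\lambda}G_s(\mu)$. All these functions are convex and $C$-Lipschitz.
\end{lemma}
\begin{proof}
The set of policies is compact in the product topology and onward utilities are continuous, so the maxima exist. Each function is a maximum of lines with slopes in $[-C,C]$. The formula for $G_s$ holds because the continuations after different pairs $(a,s')$ can be chosen independently.

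Suppose we choose between two policies at random at the outset. After any history, the onward utilities are a convex combination of those of the two policies. The posterior weights depend only on action probabilities, so the parties agree on them. Hence the pairs $(u_A,u_P)$ allowed in the definition of $G_s$ form a compact convex set $W$. For unlocked $s$ we have $H_s(\lambda)=\max_W\inf_{\mu\ge\lambda}(u_P+\mu u_A)$, and the minimax theorem exchanges the two operations.
\end{proof}

\section{Main Results and Analysis}

\begin{theorem}
\label{thm:main}
Assume common beliefs.
\begin{enumerate}
\item[(a)] Fix any rational $\delta_P\ne\delta_A$ in $(0,1)$. Then \textsc{Optimal Action} is $\EXP$-hard, even on instances where all optimal policies start with the same action. Moreover, on $n$-state instances with $O(1)$-bit numbers, optimal policies may need $2^{\Omega(n)}$ memory states, and the value may need $2^{\Omega(n)}$ bits.
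\item[(b)] Let $\delta_P\ne\delta_A$ be part of the input. Then the value is a rational number with $2^{\poly(|I|)}$ bits, and some optimal policy has $2^{\poly(|I|)}$ memory states. The value and an optimal policy can be computed in time $2^{\poly(|I|)}$, and \textsc{Optimal Action} is in $\EXP$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:beliefs}
Fix any rational $\delta_P,\delta_A\in(0,1)$, and allow $P\ne Q$. On instances with fewer than $50$ states, it is undecidable whether the value exceeds a given rational number, and no algorithm always finds a first action used by an optimal policy. If $\delta_P=\delta_A$, then for every fixed $\eta>0$ this remains true when $|Q-P|\le\eta P$ entrywise.
\end{theorem}

We first explain the ideas. The proofs begin in Section~\ref{sec:lower}.

\subsection{Overview of the Proofs}

\paragraph{Prices as clocks.}
Under common beliefs, Lemma~\ref{lem:rec} says that each step multiplies the price by $\rho$, and that a binding constraint raises it to a minimizer of $G_s$. If $\rho\ne1$, the logarithm of the price is thus a clock, which participation constraints reset. An action that is profitable only on one side of a critical price acts as a deadline. As in Example~\ref{ex:square}, the value of waiting for one deadline can be used to set a much later one. This lets $O(\log N)$ states enforce a horizon of exactly $N$.

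\paragraph{A gap between scales.}
For the upper bound we must rule out an infinite regress of ever later deadlines. Backward induction is not available, because deadlines and values can depend on each other cyclically. However, only $n(m+1)$ numbers set the deadlines, so there is a very wide range of magnitudes that contains none of them. Treating the numbers below this range as zero yields a feasible policy and a dual bound. Their values are so close, compared with their denominators, that they must be equal.

\paragraph{Clocks that run both ways.}
With unequal beliefs, some transitions raise the price and others lower it. One instance can then run value iteration for all horizons at once. We make value iteration simulate a Turing machine in such a way that its output is {\em minus a square}, plus a bonus if the machine halts. Only halting can make the output positive.

\subsection{Remarks and Extensions}

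\paragraph{Structure of optimal policies.}
The optimal policy found in the proof of Theorem~\ref{thm:main}(b) plays a stationary default until a constraint binds. It then tosses one coin and follows one of two finite schedules, starting afresh whenever a constraint binds again. If a schedule runs to its end and the agent is the less patient party, play returns to the default. If he is the more patient party, the policy maximizes his utility from then on.

\paragraph{Scope of the lower bound.}
The two actions in our hard instances differ in value by a doubly exponentially small amount, which is consistent with the approximation scheme of \citet{zcc22b}. Theorem~\ref{thm:main}(a) concerns finding an optimal policy. It does not show that comparing the value with a given rational number is hard. Theorem~\ref{thm:main} makes no claim about $\delta_P=\delta_A$.

\paragraph{A very patient principal.}
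Truncation is efficient when the principal is impatient. The next theorem shows that an impatient agent is also enough.

\begin{theorem}
\label{thm:patient}
Assume common beliefs, and let both discount factors be part of the input. For $\eps\in(0,1)$, a feasible policy within $\eps$ of optimal can be computed in time $\poly(|I|,1/(1-\delta_A),\log(1/\eps))$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
\label{sec:lower}

A {\em program} consists of a finite set $J$ of coordinates, a rational vector $v_0\in[1/2,1]^J$, and, for each $i\in J$, a finite nonempty set $M_i$ of rational probability vectors on $J$. It generates the sequence
\[
v_{k+1}(i)=\max_{p\in M_i}p\cdot v_k .
\]
Consider a recurrence $x_{k+1}(i)=\max_{p\in M_i}p\cdot x_k$ with arbitrary nonnegative rational vectors $p$, an arbitrary rational $x_0$, and one coordinate that is always zero. Multiply each $p$ by a small rational $\gamma>0$ and put the missing mass on the zero coordinate. This gives a program with
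\begin{equation}
\label{eq:normal}
v_k=3/4+\gamma^{k+1}x_k .
\end{equation}

\begin{lemma}
\label{lem:vi}
Given a program, an integer $N\geq1$ in binary, and coordinates $i,i'$ with $v_N(i)\ne v_N(i')$, it is $\EXP$-hard to decide whether $v_N(i)>v_N(i')$.
\end{lemma}
\begin{proof}
\citet{balaji19} prove that the following is $\EXP$-hard: given an ordinary MDP, a state $s$, an action $a$ and a horizon $N$ in binary, decide whether some optimal $N$-step policy from $s$ starts with $a$. After adding constant coordinates $0$, $1$ and $-1$, value iteration for this MDP is a recurrence of the above form. Let $D$ be a common denominator of its coefficients. All $N$-step action values are multiples of $D^{-N}$.

Add a coordinate that equals $(2D)^{-(k+1)}$ at step $k$. Add a coordinate $i$ whose only vector computes the value of $a$ in $s$ plus this new coordinate. Let $i'=s$. Then $x_N(i)>x_N(i')$ if $a$ is optimal, and $x_N(i)<x_N(i')$ otherwise. Now apply \eqref{eq:normal}.
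\end{proof}

The next lemma shows how a drifting price runs a program.

\begin{lemma}
\label{lem:run}
Let $r,\tau>0$, $r\ne1$, $0<q(1+r)<1/2$, and $N\ge0$. Suppose that functions $(H_i)_{i\in J}$ with $|H_i(\lambda)|=O(1+\lambda)$ satisfy
\begin{equation}
\label{eq:run}
H_i(\lambda)=\max\Big\{q\,v_0(i)\sgn(r-1)(\lambda-\tau),\ \ q\max_{p\in M_i}\sum_{j}p_jH_j(r\lambda)\Big\}
\end{equation}
at $\lambda=\tau r^t$ for all integers $t\ge1-N$. Then
\[
H_i(\tau r^{1-N})=q^{N+1}\,|r-1|\,\tau\,v_N(i).
\]
The first term in \eqref{eq:run} is strictly larger for $t\ge1$, and the second is strictly larger for $t\le0$.
\end{lemma}
\begin{proof}
After $T$ substitutions, two solutions differ at $\tau r^t$ by $O(q^T(1+r^{t+T}))$. This tends to $0$, so it suffices to exhibit one solution.

Let $S_t=\sgn(r-1)\tau(r^t-1)$. At $t\ge1$ take the value $qv_0(i)S_t$, and at $t=1-k\le1$ take $q^{k+1}S_1v_k(i)$. For $t\ge1$ we have $0<S_{t+1}=rS_t+S_1\le(1+r)S_t$. So the second term is at most $q^2(1+r)S_t<qS_t/2$, which is at most the first term. For $t\le0$ the first term is nonpositive, while the second is positive and performs one step of the program.
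\end{proof}

\paragraph{Building blocks.}
A {\em transition of weight $w$} is one of probability $w/\delta_P$. All remaining probability goes to an absorbing state with no rewards, and unspecified rewards are $0$. We keep $|r_A|\le1$, so the Lipschitz bound of Lemma~\ref{lem:rec} applies. The principal's rewards are rescaled at the end.

Let $q=\min\{\rho,1/\rho\}^c$ and $\bar w=2q/|\rho-1|$, where $c\ge2$ is a fixed integer so large that
\[
q(1+\rho)<1/2,\qquad q+\bar w\le\delta_P,\qquad \rho(q+\bar w)C\le1/2 .
\]
For $N\ge1$ we define an {\em $N$-timer}, together with a starting price $b$ and a critical price $\tau=b\rho^N$.
\begin{itemize}
\item If $\rho<1$, it is a state $z$ with $H_z=\rho^N$ on $[0,1]$. Here $b=1$ and $\tau=\rho^N$.
\item If $\rho>1$, it is a pair of states $z^+,z^-$ such that $H_{z^+}$ and $H_{z^-}$ are constant on $[0,\rho^{2-N}]$, with $q(H_{z^+}-H_{z^-})=2\rho^{-N}$ there. Here $b=\rho^{-N}$ and $\tau=1$.
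\end{itemize}

Given an $N$-timer and a program, create a locked state for each coordinate $i$. For every $p\in M_i$, it has a {\em wait} action with a transition of weight $qp_j$ to each $j$. It also has a {\em stop} action. If $\rho<1$, this action has $r_A=-qv_0(i)$ and a transition of weight $qv_0(i)$ to $z$. If $\rho>1$, it has $r_A=qv_0(i)$ and $r_P=-qv_0(i)$. By Lemma~\ref{lem:rec}, these states satisfy the hypothesis of Lemma~\ref{lem:run} with $r=\rho$.

Next, for a coordinate $i$ and a weight $w\in[0,\bar w]$, create an unlocked {\em gate} state $g$. It has two actions, with agent rewards $-1$ and $+1$, and both have a transition of weight $w$ to $i$. If $\rho<1$, their principal rewards are $+1$ and $-1$, respectively. If $\rho>1$, they instead have transitions of weight $q$ to $z^+$ and $z^-$, respectively. The second action gives the agent an onward utility of at least $1-\rho(q+\bar w)C>0$, so a feasible policy exists.

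In both cases, for $\mu$ near $b$,
\[
G_g(\mu)=A+|\mu-b|+wH_i(\rho\mu),
\]
where $A=0$ if $\rho<1$, and $A=q(y_{z^+}+y_{z^-})/2$ if $\rho>1$. The last term is $\frac12$-Lipschitz in $\mu$. So $b$ is a strict local minimum of $G_g$, and by convexity it is the global one. Since $\rho b=\tau\rho^{1-N}$, Lemmas~\ref{lem:rec} and~\ref{lem:run} give
\begin{equation}
\label{eq:gate}
H_g(\lambda)=A+w\,q^{N+1}|\rho-1|\,\tau\,v_N(i)\qquad\text{for all }\lambda\in[0,b].
\end{equation}

\begin{lemma}
\label{lem:timer}
An $N$-timer with $O(1+\log N)$ states and $O(1)$-bit numbers can be built in time $\poly(\log N)$.
\end{lemma}
\begin{proof}
For bounded $N$, use locked states that pay the principal a constant. Given an $N$-timer and $e\in\{0,\dots,c\}$, apply \eqref{eq:gate} to the one-coordinate program $v_k\equiv1$.

If $\rho<1$, take $w=q\rho^e/(1-\rho)$. Then $H_g=q^{N+2}\rho^{N+e}$ on $[0,1]$. So $g$ is an $N'$-timer for $N'=(c+1)N+2c+e$.

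If $\rho>1$, take two gates, with $w=2q\rho^{-e}/(\rho-1)$ and with $w=0$. Their functions are constant on $[0,\rho^{-N}]$ and differ by $2q^{N+2}\rho^{-e}$. They form an $N'$-timer for $N'=cN+3c+e$, because $N'\ge N+2$.

In either case, every sufficiently large $N'$ arises in this way from some $N\le N'/2$, at the cost of $O(1)$ new states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take an instance of Lemma~\ref{lem:vi}. Build an $N$-timer, the program states, and gates for $i$ and $i'$ with $w=\bar w$. Add a locked initial state with one action leading to each gate. By \eqref{eq:gate}, every optimal policy chooses the gate whose coordinate has the larger value of $v_N$. Removing the locks as in Section~\ref{sec:variants} proves hardness.

For the memory bound, start in a gate $g$ for the program $v_k\equiv1$, with $w=\bar w$. An optimal policy has $u_P=G_g(b)$ and $u_A\ge0$, so it attains $G_g(b)$ at price $b$. Its continuation in the program state must then be optimal at price $\rho b$. By the last statement of Lemma~\ref{lem:run}, it waits exactly $N$ times and then stops, unless it is absorbed first. The sets of memory states that can occur at these $N+1$ visits are therefore disjoint. The instance has only $O(\log N)$ states. Finally, by definition, some state of an $N$-timer has a value with $\Omega(N)$ bits.
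\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}
\label{sec:upper}

Utility pairs are written with the agent first. For a convex function $f$, let $f^+$ and $f^-$ denote its right and left derivatives.

\paragraph{Preprocessing.}
Let $U_s\ge0$ be the agent's optimal value in his own ordinary MDP. Let $Y_s$ be the principal's optimal value when only agent-optimal actions are allowed. One stationary policy $\pi^\infty$ attains $(U_s,Y_s)$ from every state, and it is feasible. These objects can be computed in polynomial time.

If $U_s=0$, every feasible policy from $s$ is agent-optimal, so $\pi^\infty$ is a best continuation there. We replace the actions of such a state by one action that pays $(0,Y_s)$ and leads to an absorbing state with no rewards. This changes no $H_s$ and keeps utilities in $[-C,C]$, and it makes $G_s$ constant. In all other states $G_s(\mu)\ge-C+\mu U_s$. Hence every $G_s$ has a smallest minimizer $b_s\le2^{\poly(|I|)}$, and
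\[
H_s(\lambda)=G_s(\max\{\lambda,b_s\}).
\]

If $\rho>1$, there is an integer $\Lambda=2^{\poly(|I|)}$ such that
\begin{equation}
\label{eq:top}
H_s(\lambda)=Y_s+\lambda U_s\qquad\text{for all }\lambda\ge\Lambda .
\end{equation}
Indeed, $\pi^\infty$ gives the lower bound. An action that is not agent-optimal costs the agent at least $2^{-\poly(|I|)}$. So for $\lambda\ge\Lambda$, every action satisfies
\[
r_P(s,a)+\lambda r_A(s,a)+\delta_PP_{sa}(Y+\rho\lambda U)\le Y_s+\lambda U_s .
\]
Using this and $H\le G$ a total of $T$ times bounds $H_s(\lambda)-Y_s-\lambda U_s$ by $2C\delta_P^T(1+\rho^T\lambda)$, which tends to $0$. If $\rho<1$, set $\Lambda=1$.

Choose an integer $B=2^{\poly(|I|)}$ that exceeds $16$, $n$, $m$, $C$, $\Lambda$, $\rho^{\pm1}$, $1/|\log_2\rho|$ and all $b_s$. We also require the following for each stationary deterministic policy, stopped on any set of states: the agent's values under it, the input numbers, $\rho$, $U$ and $Y$ have a common denominator of at most $B$. Cramer's rule allows this.

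\paragraph{Finding a gap.}
Define
\[
g(s,a)=r_P(s,a)+\delta_PP_{sa}y-y_s=G_{s,a}(0)-y_s .
\]
Let $c\ge4$ be an absolute integer constant, fixed at the end of the proof. Consider the disjoint intervals $(2^{-KB^c},2^{-K})$ for $K=B^{cj}$ and $j=1,\dots,n(m+1)+1$. One of them contains none of the numbers $b_s$ and $|g(s,a)|$. Fix this $K\le2^{\poly(|I|)}$, and put
\[
\eps=2^{-KB^c},\qquad \Delta=2^{-K},\qquad \lambda_0=\frac{\Delta}{4B},\qquad k=3BK,\qquad F=\{s:b_s\ge\Delta\}.
\]
For $s\in F$, these choices give $\rho^tb_s>\eps$ for all $0\le t\le k$. They also give $\rho^kb_s\le\lambda_0$ if $\rho<1$, and $\rho^kb_s>\Lambda$ if $\rho>1$. Call a rational number {\em short} if its denominator is at most $2^{KB^{O(1)}}$, where the implied constant is absolute and does not depend on $c$.

For $s\notin F$ we have $b_s\le\eps$, and so
\[
0\le\max_ag(s,a)=G_s(0)-G_s(b_s)\le C\eps<\Delta .
\]
Thus $E_s=\{a:|g(s,a)|\le\eps\}$ is nonempty, and every other action has $g(s,a)\le-\Delta$. By the Lipschitz bound, only actions in $E_s$ attain $G_s(\lambda)$ when $\lambda\le\lambda_0$.

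Let $x\in[0,C]^n$ be the unique solution of the stopping problem
\[
x_s=0\ \ (s\in F),\qquad x_s=\max\{0,\bar x_s\}\ \ (s\notin F),\qquad\text{where }\bar x_s=\max_{a\in E_s}\big(r_A(s,a)+\delta_AP_{sa}x\big).
\]
For $s\notin F$, let $\pi^0(s)$ be an action in $E_s$ that attains $\bar x_s$.

\begin{lemma}
\label{lem:default}
(i) If $\rho<1$, then $H_s^+(\lambda)\le x_s$ for all $s$ and all $\lambda\le\lambda_0$.
(ii) For $s\notin F$, we have $x_s=\bar x_s$.
(iii) For all $s$ and $\lambda\ge0$, we have $H_s(\lambda)\ge y_s+\lambda x_s-C\eps$.
\end{lemma}
\begin{proof}
We show by induction on $T$ that $H_s^+(\lambda)\le x_s+C\delta_A^T$ whenever $\lambda\max\{1,\rho\}^T\le\lambda_0$. For $T=0$ this is the Lipschitz bound. Let $T\geq1$. If $s\in F$, then $\lambda<b_s$ and $H_s^+(\lambda)=0$. If $s\notin F$, then $H_s^+=\max\{0,G_s^+\}$, and for some $a\in E_s$,
\begin{equation}
\label{eq:slope}
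G_s^+(\lambda)=r_A(s,a)+\delta_A\sum_{s'}P(s,a,s')H^+_{s'}(\rho\lambda)\le\bar x_s+C\delta_A^T .
\end{equation}
This completes the induction. Letting $T\to\infty$ proves (i).

For (ii), apply \eqref{eq:slope} with $\lambda=b_s\le\eps$ and $T=B^2$. This is allowed because $\eps B^{B^2}\le\lambda_0$. Since $G_s^+(b_s)\ge0$, we get $\bar x_s\ge-Be^{-B}>-B^{-3}$. The denominator of $\bar x_s$ is at most $B^3$, so $\bar x_s\ge0$.

For (iii), play $\pi^0$ until $F$ is reached, and then play optimally. By (ii), this is feasible and gives the agent at least $x_s$. Each action before $F$ has $g\ge-\eps$, so telescoping gives the principal at least $y_s-C\eps$.
\end{proof}

We now bound $y$ from both sides by short numbers.

\begin{lemma}
\label{lem:primal}
Some feasible policy with $O(nk)$ memory states has short values $\hat y_s\ge y_s-C\eps$ in all states.
\end{lemma}
\begin{proof}
The controller starts in {\em default mode}, in which it plays $\pi^0$ outside $F$. When it is in default mode in a state $s\in F$, it starts schedule $(s,+)$ with probability $p_s$, and schedule $(s,-)$ otherwise. At time $t$ of schedule $(s,\pm)$, in state $s'$, let $\lambda=\rho^tb_s$. The controller follows the first rule that applies.
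\begin{itemize}
\item If $t=k$, it returns to default mode when $\rho<1$, and switches to $\pi^\infty$ forever when $\rho>1$.
\item If $t\ge1$ and $\lambda<b_{s'}$ (for $+$) or $\lambda\le b_{s'}$ (for $-$), it returns to default mode.
\item Otherwise it plays an action $a$ with $G_{s',a}(\lambda)=G_{s'}(\lambda)$ and $G^\pm_{s',a}(\lambda)=G^\pm_{s'}(\lambda)$. Such an action exists because $G_{s'}$ is a finite maximum.
\end{itemize}
Changes of mode take no time.

We assign {\em nominal} utilities $(X,W)$. In state $s'$ they are $(x_{s'},y_{s'})$ in default mode and $(U_{s'},Y_{s'})$ under $\pi^\infty$. Within a schedule they are defined by backward induction from these values. We claim that for $t\ge1$,
\begin{equation}
\label{eq:nominal}
X\ge H^\pm_{s'}(\lambda)\ge0,\qquad W\ge H_{s'}(\lambda)-\lambda H^\pm_{s'}(\lambda).
\end{equation}
At $t=k$ with $\rho>1$, this is \eqref{eq:top}. At $t=k$ with $\rho<1$, it follows from Lemma~\ref{lem:default}(i) and the fact that a tangent to $H_{s'}$ has intercept at most $y_{s'}$. Under the second rule, the two lower bounds are $0$ and $y_{s'}$. Under the third rule, $H_{s'}$ and $G_{s'}$ agree in value and in the relevant derivative. By Lemma~\ref{lem:rec}, the slope and intercept of the tangent then satisfy the same linear recursions as $X$ and $W$. This proves \eqref{eq:nominal}.

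At $t=0$ the same recursions give $X\ge G_s^\pm(b_s)$ and $W\ge y_s-b_sG_s^\pm(b_s)$. Since $G_s^-(b_s)\le0\le G_s^+(b_s)$, some mixture of the two schedules has $X\ge0$ and $W\ge y_s$. The mixtures with $X\ge0$ form an interval. Let $p_s$ be an endpoint of this interval that maximizes $W$. The values $X$ come from $k$ steps of backward induction, so they are short, and so is $p_s$.

Whenever the controller enters a state, its nominal utilities now satisfy
\[
0\le X\le\bE[r_A+\delta_AX'],\qquad W\le\bE[r_P+\delta_PW']+\eps,
\]
where primes refer to the next step. Iterating shows that the policy is feasible and that $\hat y_s\ge y_s-C\eps$. After the schedules are eliminated, $\hat y$ is the unique solution of $n$ linear equations with short, bounded coefficients. So $\hat y$ is short by Cramer's rule.
\end{proof}

\begin{lemma}
\label{lem:dual}
For every state $s$, the interval $[y_s,\,y_s+2C^2\eps]$ contains a short number.
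\end{lemma}
\begin{proof}
We use a linear program. Its {\em nodes} are triples $(s,t,s')$ with $s\in F$ and $0\le t\le k$, where $s'=s$ if $t=0$. A node is a {\em reset} node if $t\ge1$ and $\rho^tb_s\le b_{s'}$. This forces $s'\in F$, since $\rho^tb_s>\eps$. Any other node is {\em final} if $t=k$, and {\em inner} if $t<k$. Let $R=[0,\lambda_0]$ if $\rho<1$, and $R=\{0\}$ if $\rho>1$.

There is a variable $z_s$ for each state, a variable $w_{s,t,s'}$ for each node, and a price $\mu_{s,t}$ for each $s\in F$ and $0\le t\le k$. The constraints are as follows.
\begin{enumerate}
\item For $s\in F$: $\mu_{s,0}\ge\lambda_0$, $\ \mu_{s,t+1}=\rho\mu_{s,t}$ for $t<k$, and $w_{s,0,s}=z_s$.
\item For $s\notin F$, all $a$, and all $\lambda\in R$ (the endpoints suffice):
\[
z_s+\lambda x_s\ge r_P(s,a)+\lambda r_A(s,a)+\delta_PP_{sa}(z+\rho\lambda x).
\]
\item At inner nodes, for all $a$: $\ w_{s,t,s'}\ge r_P(s',a)+\mu_{s,t}\,r_A(s',a)+\delta_PP_{s'a}w_{s,t+1,\cdot}$.
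\item At reset nodes: $\mu_{s,t}\le\mu_{s',0}$ and $w_{s,t,s'}\ge z_{s'}$.
\item At final nodes, if $\rho<1$: $\mu_{s,k}\le\lambda_0$ and $w_{s,k,s'}\ge z_{s'}+\mu_{s,k}x_{s'}$. If $\rho>1$: $\mu_{s,k}\ge\Lambda$ and $w_{s,k,s'}\ge Y_{s'}+\mu_{s,k}U_{s'}$.
\end{enumerate}

{\em Every solution has $z\ge y$.} Consider the excesses $H_{s'}(\mu_{s,t})-w_{s,t,s'}$ of all nodes, and the excesses $H_{s'}(\lambda)-z_{s'}-\lambda x_{s'}$ of all pairs $(s',\lambda)$ with $\lambda\in R$. Let $M<\infty$ be the larger of $0$ and their supremum.

Since $H\le G$, constraints 2 and 3 bound the excess by $\delta_PM$ at inner nodes and at pairs with $s'\notin F$. At reset nodes and at pairs with $s'\in F$, the price is at most $\mu_{s',0}$. As $H_{s'}$ is nondecreasing, the excess there is at most that of the inner node $(s',0,s')$. At a final node, the excess is at most that of a pair if $\rho<1$, and at most $0$ by \eqref{eq:top} if $\rho>1$. Hence $M\le\delta_PM$, so $M=0$. Taking $\lambda=0$ gives $z\ge y$.

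{\em Some solution has $z=y+\gamma$, where $\gamma=2C^2\eps$.} Take $\mu_{s,t}=\rho^tb_s$ and $w_{s,t,s'}=H_{s'}(\mu_{s,t})+\gamma$, adding a further $C\eps$ at final nodes. Constraints 1 and 4 are immediate. Constraint 5 follows from Lemma~\ref{lem:default}(iii) or from \eqref{eq:top}. Constraint 3 holds because $H=G$ at inner nodes and $\delta_P(\gamma+C\eps)\le\gamma$. Constraint 2 reads
\[
g(s,a)+\lambda\big(r_A(s,a)+\delta_AP_{sa}x-x_s\big)\le(1-\delta_P)\gamma .
\]
Its left side is at most $\eps$ for $a\in E_s$, and at most $-\Delta+C\lambda_0<0$ otherwise.

The minimum of $z_s$ therefore lies in the stated interval. The program has $O(n^2k)$ variables. After scaling its rows by $B^{O(1)}$, each row has $O(n)$ nonzero integer coefficients of size $B^{O(1)}$, and the right sides have a common denominator of at most $2^KB^{O(1)}$. By Cramer's rule and Hadamard's inequality, the minimum has denominator at most $2^KB^{O(n^2k)}$. So it is short.
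\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemmas~\ref{lem:primal} and~\ref{lem:dual}, $y_s$ lies between two short numbers at distance at most $3B^2\cdot2^{-KB^c}$. Distinct short numbers differ by at least $2^{-KB^{c_0}}$, for an absolute constant $c_0$ independent of $c$. Fix $c\ge c_0+2$. The two numbers then coincide. So $y_s$ is short, and the policy of Lemma~\ref{lem:primal} is optimal.

To compute $y$, approximate it to $2^{\poly(|I|)}$ bits by truncation and recover it by continued fractions. For \textsc{Optimal Action}, add a copy of the initial state that has only the given action. Answer no if the agent's optimal value in the copy is negative. Otherwise compare the exact values of the two states.

To compute a policy, try all of the exponentially many candidates for $(F,\pi^0,k)$. Let $(x_s,y'_s)$ be the utilities of following $\pi^0$ until a state $s'\in F$ is reached and then receiving $(0,y_{s'})$. Check that $x\ge0$ and $y'=y$. For each $s\in F$, solve the horizon-$k$ instance from $s$ in which the principal may exit at any time $t\ge1$, and must exit at time $k$, with onward utilities $(x_{s'},y_{s'})$ or $(U_{s'},Y_{s'})$. Check that its value is at least $y_s$. The candidate from Lemma~\ref{lem:primal} passes these checks. For any candidate that passes, use the computed policies in place of the schedules. The nominal-utility argument of Lemma~\ref{lem:primal}, now with no error term, shows that the result is feasible and optimal.
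\end{proof}

\subsection{Proof of Theorem~\ref{thm:beliefs}}

\begin{lemma}
\label{lem:tm}
Given a Turing machine with a marked state, one can compute a program with $20$ coordinates, including a coordinate $o$ with $v_k(o)\ge3/4$ for all $k$. Equality holds for all $k$ if and only if the machine, run on a blank tape, never enters the marked state.
\end{lemma}
\begin{proof}
{\em Digits.} The machine can be simulated, from a single nonblank cell, by a cellular automaton in which each cell reads itself and its left neighbor. One step stores both symbols, and the next applies the usual three-cell rule to two overlapping pairs. Let the alphabet be $\{0,\dots,\sigma-1\}$, with blank $0$. Encode a cell $a$ and its left neighbor $a'$ as the {\em digit} $a+\sigma a'$, and let $f$ map each digit to the new symbol, so that $f(0)=0$. Adding a symbol if needed, choose a digit $d_1$ such that $f(d_1)$ is the initial symbol. Set
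\[
d_t=f(d_{t/2})+\sigma f(d_{t/3})\qquad(t\ge2),
\]
where digits with a fractional index are $0$. Then $f(d_{2^i3^j})$ is the content of cell $j$ at time $i+j$, and all other $d_t$ are $0$. Let $\chi(d)=1/4$ if $f(d)$ displays the marked state, and $\chi(d)=0$ otherwise.

{\em Residuals.} Let $z=1/(32\sigma^2)$, $Z=\mathrm{diag}(z,z^2,z^3)$, and $u_d=(d,-f(d),-\sigma f(d))$. For $w\in\bR^3$, write $\phi_t(w)=w_1z^t+w_2z^{2t}+w_3z^{3t}$, so that $\phi_t(Zw)=\phi_{t+1}(w)$. For $t\geq0$ define
\[
e_t=d_1z-\sum_{j=1}^t\phi_j(u_{d_j}),\qquad \beta_t=\sum_{j=1}^t\chi(d_j)z^{2j}.
\]
View $e_t$ as a polynomial in $z$. By the recursion for the digits, its coefficients up to degree $t$ vanish, its coefficient of degree $t+1$ is $d_{t+1}$, and all its coefficients lie in $[0,\sigma^2)$. In particular $e_t\to0$.

{\em The recurrence.} The function
\[
A_t(w)=\beta_t-\big(e_t-\phi_{t+1}(w)\big)^2+\phi_{t+1}(w)^2
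\]
is affine in $w$. Let $\Omega=[-2\sigma^2,2\sigma^2]^3$, and note that $u_d+Zw\in\Omega$ for every digit $d$ and every $w\in\Omega$. We claim that for $t\ge1$ and $w\in\Omega$,
\begin{equation}
\label{eq:square}
A_t(w)=\max_d\Big\{A_{t-1}(u_d+Zw)-\phi_t(u_d+Zw)^2+\phi_t(Zw)^2+\chi(d)z^{2t}\Big\}.
\end{equation}
The expression in braces equals
\[
\beta_{t-1}+\phi_{t+1}(w)^2+\chi(d)z^{2t}-\big(e_{t-1}-\phi_t(u_d+Zw)\big)^2,
\]
which is $A_t(w)$ when $d=d_t$. Moreover, $e_{t-1}-\phi_t(u_d+Zw)=z^t(d_t-d+\xi)$ with $|\xi|\le8\sigma^2z=1/4$. So the last two terms sum to at least $-z^{2t}/16$ when $d=d_t$, and to at most $(1/4-9/16)z^{2t}$ otherwise. This proves \eqref{eq:square}.

{\em The program.} At step $t$, eight coordinates hold the values of $A_t$ at the corners of $\Omega$. Ten more hold $\pm z^{j(t+1)}$ for $j=2,\dots,6$, and one is always zero. Since $A_{t-1}$ is affine, $A_{t-1}(u_d+Zw)$ is a convex combination of its corner values, with rational weights independent of $t$. The remaining terms of \eqref{eq:square} are a fixed linear combination of $z^{2t},\dots,z^{6t}$. As both signs are available, \eqref{eq:square} is a recurrence with nonnegative coefficients.

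The last coordinate is given by $x_0(o)=0$ and $x_{t+1}(o)=\max\{0,A_t(0)\}$, where $A_t(0)$ is the average of the corner values. Now $A_t(0)=\beta_t-e_t^2$. If the marked state never appears, this is never positive. If it does appear, this is positive for all large $t$. Apply \eqref{eq:normal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beliefs}]
A transition of {\em weight $w$ and ratio $\ell$} has probability $w/\delta_P$ under $P$ and $\ell w/\delta_A$ under $Q$. By Lemma~\ref{lem:rec}, it contributes $wH_{s'}(\ell\lambda)$. Fix a rational $r>1$. Choose a rational $q>0$ with $q(1+r)<1/2$, $qC\le1/2$, and $4rq\le\min\{\delta_P,\delta_A\}$.

Implement the program of Lemma~\ref{lem:tm} by locked states, as in the case $\rho>1$ of Section~\ref{sec:lower}, giving every wait transition ratio $r$. Lemma~\ref{lem:run} with $\tau=1$ yields
\[
H_o(r^{1-k})=q^{k+1}(r-1)v_k(o)\qquad\text{for all }k\ge0 .
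\]
Add a locked state $L$ with a single action. It has a transition of weight $q$ and ratio $1/r$ to $L$, and one of weight $q$ and ratio $r$ to $o$. Thus $H_L(\lambda)=qH_L(\lambda/r)+qH_o(r\lambda)$.

The initial state $g$ is unlocked. Its two actions have rewards $(1,-1)$ and $(-1,1)$, and each has a transition of weight $q$ and ratio $1$ to $L$. The first action is feasible. The function $G_g(\mu)=|\mu-1|+qH_L(\mu)$ is minimized at $\mu=1$, so
\[
y_g=qH_L(1)=(r-1)\sum_{k\ge0}q^{2k+3}v_k(o)\ \ge\ \frac{3(r-1)q^3}{4(1-q^2)}.
\]
The inequality is strict exactly when the machine enters the marked state. This proves undecidability with $23$ states.

Now take two copies, marking the accepting state in one and the rejecting state in the other, and let a locked initial state choose between them. This uses $46$ states. If the machine accepts, every optimal policy chooses the first copy. If it rejects, every optimal policy chooses the second. An algorithm that finds an optimal first action would therefore separate the machines that accept the blank tape from those that reject it. These two sets are recursively inseparable.

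Finally, let $\delta_P=\delta_A$ and choose $r\le1+\eta$. Every transition specified above satisfies $|Q-P|\le\eta P$. Whenever the beliefs about an action differ, the absorbing state has probability at least $1/2$ under $P$, so the bound holds for it as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:patient}}

\begin{proof}
Replace the states with $U_s=0$ as in Section~\ref{sec:upper}. If no other state exists, we are done. Otherwise let $\sigma\ge2^{-\poly(|I|)}$ be the least positive $U_s$. Let $N$ be the least integer with $\tau:=C\delta_A^N\le\eps\sigma/(4C^2)$. Then $N$ is within the claimed time bound.

For $z\in\bR^n$, consider the horizon-$N$ instance from $s$ in which the principal may exit at any time $t\ge1$, and must exit at time $N$. Exiting in $s'$ gives onward utilities $(0,z_{s'})$. Let $\Phi(z)_s$ be the value of this instance. We claim that the instance is feasible and that
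\begin{equation}
\label{eq:renew}
y-2C\tau/\sigma\le\Phi(y)\le y .
\end{equation}
This is clear in states with $U_s=0$. In general, the upper bound follows by replacing each exit with an optimal policy. For the lower bound, take a feasible policy and make it exit at time $N$. Then work backwards, and exit at every nonempty history where the agent's onward utility has become negative. The agent loses at most $\tau$ at time $0$. The principal loses nothing, since exits pay her $y$. Apply this to an optimal policy and to $\pi^\infty$, and mix the results with weights $1-\tau/\sigma$ and $\tau/\sigma$. The mixture is feasible and proves \eqref{eq:renew}.

The map $\Phi$ is monotone, convex in each coordinate, and a $\delta_P$-contraction in the maximum norm. By \eqref{eq:renew}, its fixed point $z^*$ is within $2C^2\tau/\sigma\le\eps/2$ of $y$. Define
\[
e(z)=\max_s\max\{0,\Phi(z)_s-z_s\},\qquad \Psi(z)=\sum_sz_s+2nC\,e(z).
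\]
The function $\Psi$ is convex, and the finite-horizon algorithm evaluates it. A convex function given by an evaluation oracle can be minimized over a box to accuracy $\eta$ in oracle time polynomial in the encoding length of the box and $\log(1/\eta)$ \citep[Theorem~4.3.13]{gls88}. Using the box $[-2C,2C]^n$ and $\eta=\eps/(12C)$, we find $z$ with $\Psi(z)\le\Psi(z^*)+\eta$.

Monotonicity and contraction give $z\ge z^*-Ce(z)$, and hence $\Psi(z)\ge\Psi(z^*)+nCe(z)$. It follows that $z\ge z^*-\eta/n$. Also $\sum_s(z_s-z^*_s)\le\eta$, so $z$ is within $2\eta$ of $z^*$, and $\Phi(z)\ge z-4\eta$.

Compute policies attaining $\Phi(z)$, and at each exit start the one for the current state. Each exit is replaced by a continuation that gives the agent at least $0$, so the result is feasible. Its value is at least $z-4C\eta\ge y-\eps$.
\end{proof}

\section{Future Research}

For fixed unequal discount factors, our proof shows that comparing two optimal values is $\EXP$-complete. We do not know the complexity of comparing one value with a given rational number. It is in $\EXP$, and it could be much easier.

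Our hard instances rely on very close ties. It would be useful to know whether exact planning takes polynomial time with high probability after a small random perturbation of the rewards.

Theorem~\ref{thm:patient} allows a very patient principal, but not one who maximizes long-run average reward. Its proof mixes in the agent's favorite policy with a tiny probability at every restart. Without discounting, these events could eventually drive the process into a region that is permanently bad for the principal, so that case needs a further idea.

\end{document}
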